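# A Security Transition at the First Decoder Layer: Pseudorandomness under Ring-LWE and Worst-Case Extraction from High-Precision Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor who installs a language model on a customer's hardware can afford to keep only a few layers in an enclave. Experiments of Huang et al. suggest that bottom layers resist distillation far better than top layers. We prove a separation of this kind against all polynomial-time attackers, for a single Llama-style decoder layer, when the attacker may request polynomially many bits of precision. (1) A secured layer above the bottom receives vectors from the attacker. We show that *every* such layer can be copied in polynomial time, uniformly over all inputs, provided its context window is at least the head dimension plus twice the number of heads. No genericity is assumed. (2) A secured first layer can insist on receiving tokens. Under Ring-LWE with subexponential modulus, we construct a layer, with polynomially many heads and exponentially large weights, that computes a pseudorandom function of its prompt. Its hidden states reveal nothing else. (3) Under the same assumption, securing this one layer protects any polynomial-size table of facts stored in open weights as well as securing the whole model does.

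## 1 Introduction

Organizations that cannot send their data to a vendor need models that run on their own machines, and vendors want the weights to stay confidential. In a *semi-open* deployment, a few layers run in trusted hardware and the others are handed to the customer.

Huang et al. (2024) asked for the smallest set of layers whose protection is as good as protecting everything. In their experiments, securing the last decoder layer of Llama2-7B did little against distillation, while securing the first matched a fully secured model. Their supporting theorem concerns an infinitely deep attention-only network, whose output collapses to rank one when an early layer is replaced at random. It does not bound what an attacker can achieve with queries. This leaves a basic question: *can the position of a secured layer decide whether any efficient attack exists?*

There is reason to doubt it. The attacker sees the input and output of the secured layer wherever it sits, so the layers above it conceal nothing. Moreover, recent attacks extract randomly initialized transformers from token queries alone (Token-ID, 2026).

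We show that position does matter, and that the cause is the input domain. A layer above the bottom must process whatever vectors the host sends. The first layer, secured together with the embedding lookup, accepts only tokens. Our results concern the bias-free Llama layer with RMSNorm, rotary multi-head attention, SwiGLU and both residual connections, queried at polynomial precision.

- **Vector queries break every layer.** We give a polynomial-time attack that approximates any layer uniformly. Heads and neurons may coincide, nearly coincide or cancel. The attack needs only about $2H$ spare context positions, where $H$ is the number of heads.
- **Token queries need not.** Under Ring-LWE, one layer with constructed, exponentially large weights computes a pseudorandom function, even when the attacker reads its full output at every position.
- **The transition lies directly after the first layer.** Under the same window condition, a secured set that contains neither the first layer nor two consecutive layers protects no model. Under Ring-LWE, the first layer alone gives black-box security to models that we build for factual recall.

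## 2 Preliminaries

### 2.1 Security Threat: Model Distillation

**Objective.** The adversary wants an efficiently computable replica that works without the enclave.

**Knowledge.** It knows the architecture, the embedding, the output head and all open weights.

**Capability.** As in Huang et al. (2024), it reads the representations leaving the enclave. Since it runs the open layers, it also chooses what enters the enclave. This gives two kinds of access.

- With *vector access*, it submits any sequence of rational vectors. This applies to a secured layer whose neighbours are open.
- With *token access*, it submits a string over a vocabulary $\Sigma$. The enclave prepends a reserved token BOS, embeds the string and applies the layer. This applies to the first layer.

Each query specifies a precision $p$ and takes time at least $p$. The answer is the output at every position, rounded to the nearest multiple of $2^{-p}$.

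### 2.2 Problem Formulation

Let $N(x)=x/\sqrt{1+\|x\|^2}$, which maps $\mathbb R^d$ bijectively onto the open unit ball. RMSNorm with a positive stability constant takes this form once the residual stream is rescaled and the gains are absorbed into the weights.

A *decoder layer* $\varphi$ has width $d$, $H$ heads of even dimension $d_h$, $m$ neurons and window $T$. On a sequence $X=(x_1,x_2,\dots)$ of length at most $T$, it sets $u_j=N(x_j)$ and computes

$$
z_i=x_i+\sum_{h=1}^H\sum_{j\le i}\operatorname{softmax}_{j}\!\big(u_i^\top A_{h,i-j}\,u_j\big)\,V_hu_j,
\qquad
\varphi(X)_i=z_i+\Phi(N(z_i)),
$$

$$
\Phi(u)=\sum_{j=1}^m\operatorname{silu}(\langle g_j,u\rangle)\,\langle v_j,u\rangle\,o_j,
\qquad
\operatorname{silu}(t)=\frac{t}{1+e^{-t}}.
$$

Here $V_h$ has rank at most $d_h$, and $A_{h,\delta}=Q_h^\top\Theta^\delta K_h$ with $Q_h,K_h\in\mathbb R^{d_h\times d}$. The matrix $\Theta$ is the usual rotary matrix, with angles $\omega_i=10000^{-2i/d_h}$ for $0\le i<d_h/2$. Weights are real numbers of absolute value at most $2^B$, where $B$ is known. The *size* of the layer is $S=d+H+d_h+m+T+B$.

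A model consists of an embedding, $L$ layers, a final normalization and a linear head. For a secured set $I\subseteq[L]$, Huang et al. let $R(I)$ be the score of the replica divided by that of the victim. They seek a small $I$ with $R(I)\approx R([L])$. We ask when this can hold against every efficient adversary.

## 3 Methodology

### 3.1 Layers Above the Bottom

**Theorem 1.** *There is a randomized algorithm that, given $\eta\in(0,1/2)$ and vector access to any decoder layer $\varphi$ with $T\ge2H$, runs in time $\operatorname{poly}(S,\log(1/\eta))$ and outputs a replica $\hat\varphi$ that can be evaluated in polynomial time. With probability at least $1-\eta$,*

$$\max_i\|\hat\varphi(X)_i-\varphi(X)_i\|\le\eta$$

*for every real sequence $X$ of length at most $T-2H+1$. If $T\ge d_h+2H$, this holds for every $X$ of length at most $T$.*

**Remark 1.** The proof is in Appendix A. Queries near the origin, and queries padded with zero vectors, reveal power sums of the neurons and of the heads. We invert these sums without assuming that their terms are separated. The window condition is mild: Llama2-7B has $d_h+2H=192$ and $T=4096$.

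### 3.2 The Bottom Layer

Let $\lambda$ be a power of two and $\mathcal R=\mathbb Z[t]/(t^\lambda+1)$. For $c\in(0,1)$, let $q$ be the product of the smallest primes congruent to $1$ modulo $2\lambda$, taking just enough of them that $q\ge2^{\lambda^c}$. Each of these primes is at most $\operatorname{poly}(\lambda)$, by the counting form of Linnik's theorem (Iwaniec and Kowalski, 2004, Chapter 18).

**Assumption 1** (Ring-LWE with subexponential modulus; Lyubashevsky et al., 2010). For some $c\in(0,1)$, and some distribution $\chi$ on $\mathcal R$ with independent discrete Gaussian coefficients of polynomially bounded width, polynomial-size circuits cannot distinguish samples $(a_i,a_is+e_i)\in\mathcal R_q^2$ from uniform. Here the $a_i$ are uniform and $s,e_i\sim\chi$.

A keyed function is *pseudorandom* if no efficient adversary making adaptive queries can tell it from a random function. For a prompt $x$, let $\bar x$ denote its last $\min(|x|,n)$ tokens.

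**Theorem 2.** *Suppose Assumption 1 holds. Let $|\Sigma|,T\le\operatorname{poly}(\lambda)$, $n<T$ and $n\lceil\log_2(|\Sigma|+1)\rceil\le\lambda^{c/2}$. For large $\lambda$ there are a pseudorandom function $F:\Sigma^{\le n}\to\{\pm1\}^\lambda$, a public embedding $E$ with entries in $\{0,1\}$, and for each key a decoder layer of size $\operatorname{poly}(\lambda)$ with window $T\le d_h$, with the following property. On every prompt $x$, the output at the last position is within $2^{-2^\lambda}$ of*

$$E[\text{last token}]+F(\bar x),$$

*where $F(\bar x)$ occupies $\lambda$ coordinates unused by $E$. The number of heads does not depend on $T$.*

**Remark 2.** The proof is in Appendix B. For $T=n+1$, the layer computes a pseudorandom function of the whole prompt. By causality the theorem describes every position, so at polynomial precision token access is equivalent to oracle access to $F$.

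In particular, take any efficiently samplable distribution on $\Sigma^n$ that is independent of the key and has negligible point masses. An efficient adversary has almost certainly not seen the value of $F$ at a fresh prompt. It therefore predicts a coordinate of $F$ there with only negligible advantage.

### 3.3 The Security Transition

A *fact table* is a function $\mathcal D:\Sigma^{\le n}\to\{-1,0,1\}$ with $K$ nonzero values. The value $0$ means that no answer is stored.

**Theorem 3.**

*(1) Take any model whose layers have size at most $S$ and window $T\ge2H$, and whose head has norm at most $2^S$. Let $I$ contain neither $1$ nor two consecutive indices. In time $\operatorname{poly}(L,S,\log(1/\eta))$ and with probability at least $1-\eta$, an adversary replaces the secured layers so that all logits change by at most $\eta$ on every prompt occupying at most $T-2H+1$ positions. If $T\ge d_h+2H$, this holds for all prompts.*

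*(2) Under the hypotheses of Theorem 2, every fact table with $K\le\operatorname{poly}(\lambda)$ can be compiled into a two-layer model. The first layer is that of Theorem 2, so it does not depend on the table. The second is open and has $K$ neurons. With $I=\{1\}$:*

- *(a) Except with negligible probability, no efficient adversary finds a prompt $x$ on which the prediction differs from $\mathcal D(\bar x)$.*
- *(b) An efficient simulator, given only $K$ and oracle access to $\mathcal D$, produces open weights and answers to token queries that are computationally indistinguishable from the real ones. It makes at most $T$ oracle calls per query.*

**Remark 3.** The proof is in Appendix C. Part (2) is a strong form of $R(\{1\})\approx R([L])$. Any attack on the semi-open model can be run against the fully secured one, with at most $T$ times as many queries.

**Remark 4.** The two parts apply to the same secret weights. In (2), take $T=n+2H$ and random answers on $K$ known prompts. After $k$ queries, the expected accuracy on those prompts is at most $1/2+kT/(2K)$ plus a negligible term.

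Now insert an open all-zero layer beneath the secured one. The function of the model is unchanged. But Theorem 1 now yields a replica that gives all $K$ answers, using a number of queries polynomial in $\lambda$ and $\log K$. The same happens if the first layer is secured while the embedding lookup is left to the host.

## 4 Related Works

**Semi-open deployment.** DarkneTZ (Mo et al., 2020) secures final layers, and SOLID (Huang et al., 2024) secures initial ones. Zhang et al. (2024) attack several such partitions experimentally. SLIP-SEC (2025) proves security for a hybrid protocol that combines model decomposition with cryptographic techniques. We study the plain deployment, in which the enclave runs one ordinary layer and returns its output in the clear.

**Extraction.** Bhattamishra et al. (2026) learn one attention head from vector queries. Kim and Kim (2026) treat several heads and, under further conditions, a following ReLU network. Their queries have up to $2H+1$ tokens, and our use of query length to separate heads is in the same spirit.

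The closest work to Theorem 1 is that of Zheng et al. (2026), who extract a full pre-RMSNorm block at arbitrary precision. Other attacks reach several layers (Deep Extraction, 2026) and token inputs (Token-ID, 2026). To our knowledge, earlier results on full blocks rest on non-degeneracy conditions or on experiments. Theorem 1 holds for all weights, and it recovers the function because the parameters need not be identifiable. Theorem 2 shows that, under Assumption 1, no token-only attack has such a guarantee, even at depth one.

Our moment lemmas build on Prony's method. Wu and Yang (2020) and Fan and Li (2023) give separation-free versions for probability mixtures. We need signed, matrix-valued weights.

**Hardness.** That pseudorandom functions obstruct query learning goes back to Valiant (1984) and Goldreich et al. (1986). Chen and Li (2025) prove lower bounds for learning multi-head attention from random examples, which do not cover chosen queries. We use the pseudorandom function of Banerjee, Peikert and Rosen (2012), including their evaluation by discrete logarithms. Our contribution is to compute it in one decoder layer without exposing intermediate values through the residual stream. The fact table adapts the encrypted dictionaries of searchable encryption (Curtmola et al., 2006).

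## 5 Conclusion

At polynomial precision, and given enough context, a lone decoder layer that accepts vectors can always be copied. Under Ring-LWE, one that accepts only tokens can be pseudorandom. This gives a rigorous sense in which the bottom layer is the one to secure. It also shows that the embedding lookup belongs inside the enclave, even when the embedding is public.

## Limitations

The attack uses polynomially many bits and says nothing about a 16-bit interface. The secure layer has constructed weights of magnitude up to $2^{\operatorname{poly}(\lambda)}$, and we do not claim that trained first layers are secure. Theorem 3(2) covers fact tables only. We do not settle the case of two or more consecutive secured layers above the bottom. Nor do we explain the later transitions that Huang et al. observe under fine-tuning attacks.

## Appendix A. Proof of Theorem 1

We fix conventions, prove three lemmas about moments, and then give the attack.

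### A.1 Conventions

A bound is *tame* if it is at most $2^{\operatorname{poly}(S)}$. A quantity is *computable* if it can be found to within $2^{-p}$ in time polynomial in $p$, the size parameters and the length of its arguments. Queries are allowed.

We use three standard polynomial-time routines: linear programming, approximating the complex roots of a rational polynomial, and evaluating a rational function at a real algebraic number.

The map $N$ is bounded and 1-Lipschitz. Hence every layer has a tame global Lipschitz constant, and irrational queries can be replaced by rational approximations.

A *test function* is bounded by 1 and is 1-Lipschitz. For a signed measure $\mu$ on $[-1,1]$, let $\|\mu\|_*$ be the supremum of $|\int f\,d\mu|$ over test functions $f$.

### A.2 Recovery from Moments Without Separation

**Lemma 1.** *Let $\mu$ be supported on at most $r$ points of $[-1,1]$, with total variation at most $W$. Suppose $|\int x^k d\mu|\le\varepsilon$ for $0\le k<r$. Then for every $\sigma\in(0,1)$,*

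$$\|\mu\|_*\le\sigma W+r(2/\sigma)^r\varepsilon .$$

*Proof.* Extend a test function $f$ to $\mathbb R$ with the same bounds. Let $f_\sigma$ be its convolution with a Gaussian of standard deviation $\sigma$. Then $|f-f_\sigma|\le\sigma$ and $|f_\sigma^{(k)}|\le\sqrt{k!}\,\sigma^{-k}$. So the divided differences of $f_\sigma$ of order $k$ are at most $\sigma^{-k}$.

By Newton's formula, the polynomial of degree less than $r$ interpolating $f_\sigma$ on the support has coefficients whose absolute values sum to at most $\sum_{k<r}(2/\sigma)^k$. Integrating it against $\mu$ gives the claim. ∎

**Lemma 2.** *Let $\mu$ be supported on at most $r$ points of $[-1,1]$, with total variation at most 1. Suppose its moments of order less than $2r$ are computable. For $\sigma\in(0,1)$ one can find a measure $\nu$ on at most $r$ points with $\|\mu-\nu\|_*\le3\sigma$, using time and precision $\operatorname{poly}(r,\log(1/\sigma))$.*

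*Proof.* Put

$$\rho=\frac{(\sigma/2)^{2r+1}}{8r^2},\qquad \Gamma=r2^{r+1}(2/\rho)^{2r}.$$

Let $\tilde m_k$ approximate the moments to within $\varepsilon\le\rho$, where $\varepsilon$ is chosen below.

*An annihilating polynomial.* By linear programming, find a monic $P=\sum_iP_ix^i$ of degree $r$ such that

$$\sum_i|P_i|\le2^r,\qquad \Big|\sum_iP_i\tilde m_{i+k}\Big|\le2^r\varepsilon\quad(0\le k<r).$$

The program is feasible, because any monic polynomial of degree $r$ that vanishes on the support and has all roots in $[-1,1]$ satisfies it. The measure $P\mu$ has total variation at most $2^r$, and its first $r$ moments are at most $2^{r+1}\varepsilon$. By Lemma 1, we can choose $\log(1/\varepsilon)=\operatorname{poly}(r,\log(1/\sigma))$ so that $\|P\mu\|_*\le\rho/\Gamma$.

*The support.* Approximate the roots of $P$ to within $\rho/2$, take real parts and clip them to $[-1,1]$. Call the resulting set $Z$. At points of $[-1,1]$ whose distance from $Z$ is at least $\rho$, we have $|P|\ge(\rho/2)^r$.

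Let $\xi(x)$ be $\operatorname{dist}(x,Z)/\rho-1$, clipped to $[0,1]$. For a test function $f$, the function $f\xi/P$, taken as zero where $\xi=0$, is bounded by $\Gamma$ and is $\Gamma$-Lipschitz. Integrating it against $P\mu$ gives $\|\xi\mu\|_*\le\rho$.

The remaining measure $(1-\xi)\mu$ lies within $2\rho$ of $Z$. Moving its atoms to $Z$ gives a measure $\nu_0$ on $Z$ with total variation at most 1 and $\|\mu-\nu_0\|_*\le3\rho$.

*The weights.* The first $2r$ moments of $\nu_0$ are within $7r\rho$ of the $\tilde m_k$. By linear programming, find any $\nu$ on $Z$ with this property and with total variation at most 1. The first $2r$ moments of $\mu-\nu$ are then at most $8r\rho$. Lemma 1, with $2r$ points, gives

$$\|\mu-\nu\|_*\le2\sigma+16r^2(2/\sigma)^{2r}\rho=3\sigma. \qquad∎$$

In the next lemma, the norm of a polynomial or matrix is its largest coefficient in absolute value, and $0^0=1$.

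**Lemma 3.** *Let $a_1,\dots,a_r$ be homogeneous polynomials on $\mathbb R^D$ of a common degree, either 1 or 2. Let $C_1,\dots,C_r\in\mathbb R^{d\times D}$. Suppose all of these have norm at most $2^B$, and that*

$$M_k(w)=\sum_j a_j(w)^k\,C_jw\qquad(0\le k<2r)$$

*is computable for $w\in[-2,2]^D$. Using time and precision $\operatorname{poly}(r,d,D,B,\log(1/\eta))$, one can find pairs $(\hat a_i,\hat C_i)$ with $\|\hat a_i\|\le2^B$ such that, with probability at least $1-\eta$,*

$$\Big\|\sum_jf(a_j)C_j-\sum_if(\hat a_i)\hat C_i\Big\|\le\eta$$

*for all test functions $f$ on the box $\{\|a\|\le2^B\}$.*

*Proof.* After rescaling, and shrinking $\eta$ accordingly, we may assume that $|a_j(w)|\le1$ and $\sum_j\|C_jw\|\le1$ on the cube. Lemma 2 then applies to each coordinate of the vector-valued measure $\mu_w$ that puts mass $C_jw$ at the point $a_j(w)$.

Let $\rho>0$ be chosen at the end. The notation $O(\cdot)$ hides factors polynomial in $r,d,D,1/\eta$ and independent of $\rho$. Random real numbers are truncated to polynomially many bits, which affects the estimates below only by constant factors.

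*A projection that preserves distances.* Choose $w^*$ uniformly in $[-1,1]^D$. For a polynomial $a$ of degree at most 2, the inequality of Carbery and Wright (2001) gives

$$\Pr\big[|a(w^*)|<t\,(\mathbb E a^2)^{1/2}\big]\le C\sqrt t$$

with $C$ absolute. For homogeneous $a$, expansion in Legendre polynomials gives $(\mathbb Ea^2)^{1/2}\ge\|a\|/4$. A union bound shows that, with probability at least $1-\eta/2$,

$$\|a_j-a_k\|\le O(1)\,|a_j(w^*)-a_k(w^*)|\quad\text{for all }j,k.\tag{1}$$

*Cells.* Cut the line into cells of length $\rho$ with a uniformly random offset, and put $\beta=\eta\rho/(20r)$. With probability at least $1-\eta/2$, every $a_j(w^*)$ is at distance at least $3\beta$ from all cell boundaries. Choose $\theta=\beta/\operatorname{poly}(D)$ so that each $a_j$ varies by at most $\beta$ on the cube $U=w^*+[0,\theta]^D$.

For a cell $J$, write $j\sim J$ if $a_j(w^*)\in J$. Define

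$$C_J=\sum_{j\sim J}C_j,\qquad G_J(w)=\sum_{j\sim J}a_j(w)\,C_jw .$$

Let $\xi_J$ be the trapezoid function that vanishes outside $J$ and equals 1 at distance at least $\beta$ from the complement of $J$. For $w\in U$,

$$\int\xi_J\,d\mu_w=C_Jw,\qquad \int x\,\xi_J(x)\,d\mu_w(x)=G_J(w).$$

Both integrals are computable by Lemma 2. They are polynomials in $w$ of degree at most 3. Interpolating at the points $w^*+\theta\alpha/3$, for $\alpha\in\mathbb N^D$ with $\sum_i\alpha_i\le3$, shows that their coefficients are computable.

*The cells that matter.* Run Lemma 2 on every coordinate at $w^*$ and at each $w^*+\theta e_i$, with error at most $\beta\theta\rho/2$. List the cells that contain a recovered atom. There are at most $rd(D+1)$ of them. For an unlisted cell, each coordinate of $C_Jw$ is at most $\theta\rho/2$ at these $D+1$ points, so $\|C_J\|\le\rho$.

For each listed cell, compute $\hat C_J$ and $\hat G_J$ to within $\rho$. By linear programming, choose $\hat a_J$ in the coefficient box to minimize the norm of the polynomial $\hat G_J(w)-\hat a_J(w)\hat C_Jw$.

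*The error.* Let $a_J$ be any one of the $a_j$ with $j\sim J$, or zero if there is none. By (1), $\|a_j-a_J\|=O(\rho)$ whenever $j\sim J$. So $a_J$ achieves the value $O(\rho)$ in the last program. Hence the polynomial $(\hat a_J-a_J)(w)\,\hat C_Jw$ has norm $O(\rho)$.

Bombieri's inequality (Beauzamy et al., 1990) implies $\|P\|\,\|P'\|\le\operatorname{poly}(D)\,\|PP'\|$ for homogeneous polynomials $P,P'$ of bounded degree. Applying it to each row of $\hat C_J$ gives

$$\|\hat a_J-a_J\|\,\|\hat C_J\|=O(\rho).$$

For a listed cell, it follows that

$$\sum_{j\sim J}f(a_j)C_j=f(a_J)\hat C_J+O(\rho)=f(\hat a_J)\hat C_J+O(\rho).$$

For an unlisted cell, the left side is $f(a_J)C_J+O(\rho)=O(\rho)$, and it is zero for all but $r$ cells. Summing over cells and taking $\rho=1/\operatorname{poly}(r,d,D,1/\eta)$ completes the proof. ∎

### A.3 The Attack

Write $G(z)=z+\Phi(N(z))$ and $\bar V=\sum_hV_h$.

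**Step 1: the total value matrix.** On a single vector, the layer returns $\varphi(x)=G(x+\bar VN(x))$. Both $\Phi$ and its derivative vanish at zero, so $D\varphi(0)=\mathrm{Id}+\bar V$. Second derivatives are tame. Hence $\bar V$ is computable by finite differences.

**Step 2: evaluating the feed-forward block.** Let $z$ be rational with $\|z\|\le1$, and let $W$ be a rational approximation to $\bar V$. We solve $x+WN(x)=z$. Consider the rational functions

$$u(s)=(s\,\mathrm{Id}+W)^{-1}z,\qquad \zeta(s)=\|u(s)\|^2-1+s^{-2}.$$

With removable singularities filled in, $\zeta$ is continuous from $[1,\infty)$ to $(-\infty,+\infty]$. Moreover $\zeta(1)\ge0$ and $\zeta(\|W\|+2)\le-1/2$. So $\zeta$ has a real algebraic zero $s\ge1$, and $u(s)$ is finite there.

The vector $x=s\,u(s)$ is computable and satisfies $1+\|x\|^2=s^2$. Thus $N(x)=u(s)$ and $x+WN(x)=z$. Querying $x$ returns $G(z)$ up to a tame multiple of $\|W-\bar V\|$. Since $\Phi(u)=G(N^{-1}u)-N^{-1}u$, the value $\Phi(u)$ is computable for $\|u\|\le1/2$.

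**Step 3: copying the feed-forward block.** We have $\operatorname{silu}(t)=t/2+\psi(t)$, where

$$\psi(t)=\tfrac t2\tanh\tfrac t2=\sum_{k\ge1}\gamma_kt^{2k},\qquad \gamma_k=\frac{(2^{2k}-1)\,\mathsf B_{2k}}{(2k)!}\ne0,$$

and $\mathsf B_{2k}$ is a Bernoulli number. Put $C_j=o_jv_j^\top$. Then

$$\Phi(u)=\Phi_2(u)+\sum_j\psi(\langle g_j,u\rangle)\,C_ju,$$

with $\Phi_2$ a homogeneous quadratic map.

The logistic function is analytic and bounded on a strip around the real axis. So for $w\in[-2,2]^d$, the $k$-th derivative of $t\mapsto\Phi(tw)$ near zero is at most $2^{\operatorname{poly}(S,k)}$. By Step 2 and finite differences, its Taylor coefficients of polynomial order are computable. The coefficient of $t^2$ is $\Phi_2(w)$, which gives $\Phi_2$ by interpolation. The coefficient of $t^{2k+1}$ is

$$\gamma_k\sum_j\langle g_j,w\rangle^{2k}C_jw.$$

Apply Lemma 3 to the $2m+1$ pairs $(\pm g_j,C_j/2)$ and $(0,-\sum_jC_j)$, viewing vectors as linear forms. Their moments of order zero and of odd order vanish, and we have just computed the others.

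For $\|u\|\le1$, the function $f(a)=\psi(a(u))$ is a tame multiple of a test function. It is even and vanishes at zero. Therefore

$$\hat\Phi(u)=\hat\Phi_2(u)+\sum_i\psi(\hat a_i(u))\,\hat C_iu$$

approximates $\Phi$ on the whole unit ball, to any prescribed accuracy.

**Step 4: evaluating attention near zero.** There is a known $\rho_0\le1/2$, with $1/\rho_0$ tame, such that $\Phi\circ N$ is $\frac12$-Lipschitz on the ball of radius $\rho_0$. If all input vectors are smaller than $\rho_0$ by a suitable tame factor, then $\|z_i\|\le\rho_0/4$.

Given the answer $y=G(z_i)$, the iteration $z\leftarrow y-\Phi(N(z))$ maps that ball into itself and converges geometrically to $z_i$. Step 2 lets us carry it out. So the attention output $z_i-x_i$ is computable on such inputs.

**Step 5: moments of the heads.** Let $n=T-2H+1$ and $w=(w_0,\dots,w_{n-1})\in[-2,2]^{nd}$. For small $t>0$ and $n\le\ell\le T$, query $\ell-n$ zero vectors followed by

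$$N^{-1}(tw_{n-1}),\ \dots,\ N^{-1}(tw_0).$$

A zero vector has score zero and value zero. With $s_{h\delta}=w_0^\top A_{h,\delta}w_\delta$, the attention output at the last position is therefore

$$\mathrm{Att}_\ell=\sum_h\frac{b_h}{\ell+\tau_h},\qquad b_h=t\sum_{\delta<n}e^{t^2s_{h\delta}}V_hw_\delta,\qquad \tau_h=\sum_{\delta<n}\big(e^{t^2s_{h\delta}}-1\big).$$

Neither $b_h$ nor $\tau_h$ depends on $\ell$. For $k<2H$, partial fractions give rational numbers $\kappa_{k,i}$ of polynomial length such that

$$\sum_{i=0}^k\frac{\kappa_{k,i}}{n+i+\tau}=\tau^k\prod_{i=0}^k\frac{n+i}{n+i+\tau}.$$

Define the quadratic form $a_h(w)=\sum_\delta s_{h\delta}$ and the linear map $C'_hw=V_h\sum_\delta w_\delta$. Then

$$t^{-2k-1}\sum_{i=0}^k\kappa_{k,i}\,\mathrm{Att}_{n+i}=\sum_ha_h(w)^k\,C'_hw+O(t^2),$$

with a tame implied constant. All these queries have length at most $n+2H-1=T$. So the moments are computable, and Lemma 3 returns pairs $(\hat a_b,\hat C'_b)$. Let $\hat V_b$ be the block of $\hat C'_b$ that acts on $w_0$.

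**Step 6: assembling the replica.** For any quadratic form $a$ in $w$, let $A_\delta(a)$ be the matrix of its terms in $(w_0,w_\delta)$, for $1\le\delta<n$. Let $A_0(a)$ be the symmetric matrix of its terms in $w_0$ alone. These matrices are linear in $a$. At $a=a_h$ they give the true scores of head $h$, because at offset zero only the symmetric part matters.

Fix an input of length at most $n$ and positions $j\le i$. Let $f_{ij}(a)$ be the softmax weight computed from the matrices $A_\delta(a)$. The normalized inputs lie in the unit ball, so $f_{ij}$ is a tame multiple of a test function, uniformly in the input. By Lemma 3,

$$\hat z_i=x_i+\sum_b\sum_{j\le i}f_{ij}(\hat a_b)\,\hat V_bu_j$$

approximates $z_i$ uniformly, to any prescribed accuracy. Output

$$\hat\varphi(X)_i=\hat z_i+\hat\Phi(N(\hat z_i)).$$

The map $G$ has a tame Lipschitz constant. Running each step with error $\eta$ divided by a tame factor therefore proves the first claim.

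If $T\ge d_h+2H$, then $n\ge d_h+1$. By the Cayley–Hamilton theorem, the matrices $A_{h,\delta}=Q_h^\top\Theta^\delta K_h$ satisfy a known linear recurrence of order $d_h$ in $\delta$. Use it to define $A_\delta(a)$ for $n\le\delta<T$ from the offsets $1,\dots,n-1$. These maps are again linear, have tame norm, and are correct at each $a_h$. The same argument now covers all lengths up to $T$. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Pseudorandom Function

We use the following result of Banerjee, Peikert and Rosen (2012, Section 5). Let $\chi$ have width $r$, and suppose

$$q\ge2k\big(r\sqrt\lambda\cdot\omega(\sqrt{\log\lambda})\big)^k\lambda^{\omega(1)}.$$

Let $a$ be uniform in $\mathcal R_q$ and $s_1,\dots,s_k\sim\chi$. If decision Ring-LWE is hard for $(q,\chi)$, then

$$y\in\{0,1\}^k\ \longmapsto\ \Big\lfloor\frac2q\cdot a\prod_is_i^{y_i}\Big\rceil\bmod2$$

is pseudorandom. Rounding is applied to each coefficient. Our $q$ satisfies the condition for all $k\le\lambda^{c/2}$.

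Give the tokens distinct nonzero codes of $\lceil\log_2(|\Sigma|+1)\rceil$ bits. Encode $x\in\Sigma^{\le n}$ in $n$ blocks. Block $\delta$ holds the code of the token $x_{[\delta]}$ that stands $\delta$ places from the end, and unused blocks are zero. This encoding is injective.

Let $F$ be the resulting pseudorandom function, with each output bit $b$ written as $(-1)^b$. The ring element being rounded has the form $a\prod_{\delta<|x|}s_{\delta,x_{[\delta]}}$, where each $s_{\delta,\sigma}$ is a product of some of the $s_i$.

**Lemma 4.** *There are $J,M\le\operatorname{poly}(\lambda)$, positive integers $\alpha_j(\delta,\sigma)$, and tables $Y_{ij}:\{0,\dots,M\}\to\{0,\dots,q-1\}$ with the following property. For $x\in\Sigma^{\le n}$, $j\le J$ and $i\le\lambda$, put*

$$\ell_j(x)=\sum_{\delta<|x|}\alpha_j(\delta,x_{[\delta]}),\qquad Y_i(x)=\sum_{j=1}^JY_{ij}(\ell_j(x)).$$

*Then $\ell_j(x)\le M$, and with $\theta_b=(2b+1)q/4$,*

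$$F_i(x)=1-2\sum_{b=0}^{2J-1}(-1)^b\,\mathbf 1[Y_i(x)>\theta_b].\tag{2}$$

*Proof.* The polynomial $t^\lambda+1$ splits into distinct linear factors modulo each prime dividing $q$. So $\mathcal R_q\cong\prod_{j\le J}\mathbb F_{\pi_j}$, where $J$ and the primes $\pi_j$ are polynomially bounded.

If component $j$ of $s_{\delta,\sigma}$ is nonzero, let $\alpha_j(\delta,\sigma)\in\{1,\dots,\pi_j-1\}$ be its discrete logarithm to a fixed generator. Otherwise put $\alpha_j(\delta,\sigma)=n\pi_j$. Take $M=n^2\max_j\pi_j$.

Component $j$ of the product of the $s_{\delta,x_{[\delta]}}$ is zero exactly when $\ell_j(x)\ge n\pi_j$. Otherwise it is the generator raised to $\ell_j(x)$. In both cases it is a function of $\ell_j(x)$, and it remains one after multiplication by $a$.

The inverse isomorphism is additive. So coefficient $i$ of the ring element is congruent modulo $q$ to a sum $Y_i(x)$ of the stated form. Finally, $\lfloor2Y_i/q\rceil$ is the number of thresholds $\theta_b$ below $Y_i$. Taking its parity gives (2). ∎

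### B.2 The Layer

Put $\Lambda=2^{\lambda+4}$ and $H=J(M+1)$. The residual stream has the following coordinates:

- a constant coordinate $e_*$;
- a coordinate $e_\sigma$ for each token, including BOS;
- scratch coordinates $e_{j,\ell}$ for $j\le J$ and $0\le\ell\le M$;
- $\lambda$ output coordinates and one spare coordinate.

Choose an even $d_h\ge T$ large enough that $d=Hd_h$ accommodates them. Set $E[\sigma]=e_*+e_\sigma$, so that $N(E[\sigma])=E[\sigma]/\sqrt3$.

**Rotary scores can be prescribed freely.** Let $Q_h$ send $e_*/\sqrt3$ to $(1,0,1,0,\dots)$ and all other basis vectors to zero. Through the columns $K_he_\sigma$, each token has a freely chosen key. Its score at offset $\delta$ is then an arbitrary real combination of the functions $\cos(\delta\omega_i)$ and $\sin(\delta\omega_i)$.

The $d_h$ numbers $e^{\pm\sqrt{-1}\,\omega_i}$ are at mutual distance $\Omega(1/d_h)$. Their Vandermonde matrix therefore has an inverse with entries at most $2^{O(d_h\log d_h)}$. Real data give real combinations, by conjugate symmetry. So every table of scores indexed by a token and an offset $\delta<T$ can be realized, with keys at most $2^{\operatorname{poly}(\lambda)}$ times its largest entry.

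**Attention computes indicators.** Index the heads by $(j,w)$, with $j\le J$ and $1\le w\le M+1$. Head $(j,w)$ assigns the scores

- $\ln w$ to BOS, at every offset;
- $\ln\alpha_j(\delta,\sigma)$ to a token $\sigma\in\Sigma$ at offset $\delta<n$;
- $-\Lambda$ to a token of $\Sigma$ at offset $\delta\ge n$.

Up to an error of $Te^{-\Lambda}$, which we set aside for now, this head gives BOS the weight

$$\frac{w}{w+\ell_j(\bar x)}.$$

This includes the BOS position itself, where $\ell_j=0$.

The Cauchy matrix $(1/(w+\ell))_{w,\ell}$ is invertible, and its inverse has rational entries of polynomial length. So there are vectors $c_{j,w}$ of norm at most $2^{\operatorname{poly}(\lambda)}$ with

$$\sum_{w=1}^{M+1}\frac{w}{w+\ell}\,c_{j,w}=e_{j,\ell}\qquad(0\le\ell\le M).$$

Let $V_{(j,w)}$ send $e_{\mathrm{BOS}}/\sqrt3$ to $c_{j,w}$ and all other basis vectors to zero. The state after attention is then

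$$z=E[\text{last token}]+\sum_{j=1}^Je_{j,\ell_j(\bar x)}.\tag{3}$$

**The feed-forward block erases them.** The scratch coordinates of (3) depend on the key, and the residual connection would expose them. They can be removed because $\|z\|^2=J+2$ on every prompt. Thus $N(z)=z/\sqrt{J+3}$ is a fixed multiple of $z$. Since also $\langle e_*,z\rangle=1$, both inputs of a neuron can be arbitrary affine functions of $z$.

For each scratch coordinate, use a neuron with gate input 1, linear input $\langle e_{j,\ell},z\rangle$ and output vector $-e_{j,\ell}/\operatorname{silu}(1)$. Together these cancel the sum in (3) exactly.

**It also performs the rounding.** By (3), each $Y_i(\bar x)$ is a linear function of $z$. It is an integer and $q$ is odd, so $|Y_i-\theta_b|\ge1/4$. Writing $t_+=\max(t,0)$, we have

$$\mathbf 1[Y_i>\theta_b]=4\big(Y_i-\theta_b+\tfrac18\big)_+-4\big(Y_i-\theta_b-\tfrac18\big)_+ .$$

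Both arguments have absolute value at least $1/8$. For such $t$,

$$|\operatorname{silu}(\Lambda t)/\Lambda-t_+|\le|t|\,e^{-\Lambda|t|}\le e^{-\Lambda/8}.$$

So $4J+1$ neurons with linear input 1 write the right side of (2) into output coordinate $i$, with error $O(Je^{-\Lambda/8})$.

**Total error.** All dimensions are polynomial in $\lambda$, and all weights are at most $2^{\operatorname{poly}(\lambda)}$. The attention error set aside above is therefore amplified by at most $2^{\operatorname{poly}(\lambda)}$. For large $\lambda$, the total error is at most

$$2^{\operatorname{poly}(\lambda)}e^{-\Lambda/8}\le2^{-2^\lambda}. \qquad∎$$

## Appendix C. Proof of Theorem 3

**Part (1).** The host supplies the input and reads the output of each secured layer. So the adversary has vector access to each one. Apply Theorem 1 to each, with error $\eta'$.

Let $\Gamma\ge1$ be a tame Lipschitz bound for the true layers and the head. Let $\varepsilon_\ell$ be the largest distance between the true and replicated states after layer $\ell$. The replicas are accurate on all real inputs, so $\varepsilon_\ell\le\Gamma\varepsilon_{\ell-1}+\eta'$. Taking $\eta'=\eta/(L\Gamma^{L})$ bounds both the logit error and the failure probability by $\eta$.

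**Part (2).** Split $F(x)$ into a tag $t(x)\in\{\pm1\}^{\lambda-1}$ and a sign $b(x)$. List the stored strings $x^1,\dots,x^K$ in uniformly random order, and put

$$t_k=t(x^k),\qquad c_k=b(x^k)\,\mathcal D(x^k).$$

The second layer has zero attention weights. The ideal output of the first layer has constant norm and constant coordinate 1, so neuron inputs can again be arbitrary affine functions. Neuron $k$ has

- gate input $\Lambda(\langle t_k,t(\bar x)\rangle-\lambda+2)$;
- linear input $b(\bar x)$;
- output weight $c_k/\Lambda$ on the spare coordinate.

The gate input is $\Lambda$ when the tags agree and at most $-\Lambda$ otherwise. So the spare coordinate equals $\mathcal D(\bar x)$ up to a doubly exponentially small error, unless $t(\bar x)$ is the tag of a different stored string. The head scores the labels $\pm1$ by $\pm2$ times the spare coordinate, and the label 0 by the constant coordinate. Outside that exceptional case, it predicts $\mathcal D(\bar x)$.

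The open weights, all rounded answers to token queries, and the occurrence of a tag collision can be computed from $\mathcal D$ and oracle access to $F$. We may therefore replace $F$ by a uniformly random function, at negligible cost. The probability of a collision among polynomially many tags is then $\operatorname{poly}(\lambda)2^{-\lambda}$. This proves (a).

For (b), note that with a random $F$ the pairs $(t_k,c_k)$ are independent and uniform, whatever the table and the order. The simulator samples such pairs and publishes the corresponding weights.

Each token query requires $F$ on at most $T$ strings. For a string $x$ that it has not seen before, the simulator asks for $\mathcal D(x)$.

- If $\mathcal D(x)=0$, it chooses $F(x)$ uniformly.
- Otherwise it picks a uniformly random unused index $k$ and sets $F(x)=(t_k,\,c_k\mathcal D(x))$.

Repeated strings receive their earlier values. This procedure samples the random order and the random function as they are needed, so it has exactly the distribution of the experiment with random $F$. ∎
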